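# Exact Converses to Doob's Theorem for Posterior Distributions and Goodness of Fit Bayes Factors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Doob's theorem confines Bayesian inconsistency to a prior null set. We determine which null sets occur, for independent observations from a positive continuous density on $[0,1]$. Given a prior with full support in the uniform topology, a set is the exact set of $L_1$-inconsistency of some equivalent prior if and only if it is null and of type $G_{\delta\sigma}$ in the weak topology. We also treat the Bayes factor of a regular compact parametric family, with prior density bounded above and below, against a nonparametric alternative. Its possible sets of inconsistency under the null are described by measures on a half-space. The sets of parameter values at which it can converge to zero are exactly the $F_{\sigma\delta}$ subsets of Lebesgue null $F_\sigma$ sets.

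Running headline: Converses to Doob's Theorem

Key words: Bayes factor, Bayesian nonparametrics, consistency, Doob's theorem, goodness of fit

## 1. Introduction

Let $Y_1,Y_2,\dots$ be independent observations from an unknown density $p$ on $[0,1]$, and suppose that we want to know whether $p$ lies in a parametric family $\mathcal F_0=\{p_\theta:\theta\in\Theta\}$. Given a prior $\pi_0$ on the family and a nonparametric prior $\pi_1$ with $\pi_1(\mathcal F_0)=0$, the evidence for the family is measured by the Bayes factor

$$B_n=\frac{\int\prod_{i=1}^n p_\theta(Y_i)\,\pi_0(d\theta)}{\int\prod_{i=1}^n q(Y_i)\,\pi_1(dq)} .$$

If the family is rejected, $p$ is estimated from the nonparametric posterior. Each step comes with one unconditional guarantee. By Doob (1949), the posterior is consistent outside a set of prior probability zero, and the same martingale argument gives $B_n\to\infty$ for $\pi_0$-almost every $\theta$. Neither statement says what the exceptional set can be.

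Most later work gives conditions that keep a given density out of this set. For posteriors see Schwartz (1965), Barron *et al.* (1999) and Walker (2004). For Bayes factors see Dass & Lee (2004), Ghosal *et al.* (2008), McVinish *et al.* (2009) and Hairault *et al.* (2022).

There are also negative results. Freedman (1965) showed that posterior inconsistency is topologically generic for distributions on the integers. Barron *et al.* (1999) gave a posterior that is $L_1$-inconsistent at a density in the Kullback-Leibler support of the prior. McVinish *et al.* (2009) found a mixture of triangular distributions prior and a point of $\mathcal F_0$ at which $B_n\to0$. Bariletto & Walker (2025, section 3.1) ask whether full Kullback-Leibler support forces the set of inconsistency to be small in some sense that does not involve the prior.

Here we identify all the exceptional sets that can occur among the positive continuous densities. The main result, in section 2, concerns priors with full support in the uniform topology. It shows that within any class of equivalent priors, Doob's conclusion and a Borel class are the only restrictions on the set of $L_1$-inconsistency. In particular, the question of Bariletto & Walker has a negative answer.

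Section 3 treats the Bayes factor of a regular family. It characterizes the sets of parameter values on which $B_n$ fails to tend to infinity, and those on which $B_n\to0$. Here there are restrictions beyond Doob's. Section 4 illustrates the results with triangular mixtures and section 5 is a discussion. Some proofs are deferred to the Appendix.

The closest results of this form that we know are in analysis. Zahorski (1946) proved that the sets of non-differentiability of Lipschitz functions on the line are the null $G_{\delta\sigma}$ sets. Lecomte & Zelený (2018) proved the analogue for sets of divergence of martingales on the Cantor space. Our construction borrows the oscillating densities of Barron *et al.* (1999) and the summability argument of Walker (2004).

The following notation is used throughout. Let $\mathcal F$ be the set of strictly positive continuous densities on $[0,1]$, and put $\mathcal B_M=\{p\in\mathcal F:|\log p|\le M\}$. Write $D(p,q)=\sup|\log p-\log q|$, and let $\kappa(p,q)$ be the supremum distance between distribution functions, so that $\kappa(p,q)\le\frac12\|p-q\|_1\le D(p,q)$. The metric $D$ is complete and separable on $\mathcal F$ and induces the uniform topology. Topological terms in $\mathcal F$ refer to $D$ unless qualified as *weak*, when they refer to $\kappa$.

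A $G_{\delta\sigma}$ set is a countable union of countable intersections of open sets, and its complement is an $F_{\sigma\delta}$ set. Priors are Borel probability measures on $\mathcal F$, and two priors are *equivalent* if they have the same null sets. Probability and expectation under $p$ are $P_p$ and $\mathbb E_p$. We put $q^{(n)}=\prod_{i\le n}q(Y_i)$ and, for a finite measure $\nu$ of mass $|\nu|$, $L_n(\nu)=\int q^{(n)}\nu(dq)$. For every $a\in\mathcal F$ and $\eta>0$,

$$L_n(\nu)\ge\nu\{q:D(q,a)\le\eta\}\,e^{-n\eta}a^{(n)}.\tag{1}$$

A prior with full support has all of $\mathcal F$ in its Kullback-Leibler support.

## 2. Inconsistency sets of posterior distributions

2.1. **The characterization.** The posterior from $\pi$ is *consistent* at $p$ if $\pi(q:\|q-p\|_1>\epsilon\mid Y^n)\to0$ in $P_p$ probability for every $\epsilon>0$. Let $\mathcal E(\pi)$ be the set of $p\in\mathcal F$ at which it is not consistent.

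**Theorem 1.** *Let $\pi$ be a prior with full support and let $E\subset\mathcal F$. There is a prior $\pi'$ equivalent to $\pi$ with $\mathcal E(\pi')=E$ if and only if $E$ is weakly $G_{\delta\sigma}$ and $\pi(E)=0$.*

*In that case $\pi'$ can be chosen arbitrarily close to $\pi$ in total variation, with the following properties.*

- *At every $p\notin E$ the posterior is consistent almost surely.*
- *At every $p\in E$ the posterior probability of some $L_1$-ball centred at $p$ tends to zero in probability along a subsequence.*

**Corollary 1.** *A set $E\subset\mathcal F$ equals $\mathcal E(\pi)$ for some prior with full support if and only if it is weakly $G_{\delta\sigma}$ and its complement is dense.*

The corollary follows by taking for $\pi$ a discrete prior on a countable dense subset of $\mathcal F\setminus E$. For example, any countable dense set is the exact set of consistency of a prior whose Kullback-Leibler support contains $\mathcal F$.

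*Proof of necessity in theorem 1.* Doob's theorem states that in an identifiable, measurably parametrized model with Polish parameter and sample spaces, the posterior is consistent at prior-almost every point. Thus $\mathcal E(\pi')$ is null for $\pi'$, and hence for $\pi$.

Fix $n$ and $\epsilon$, and put $g_p(y)=\pi'(q:\|q-p\|_1>\epsilon\mid Y^n=y)$. Let $p_k\to p$ weakly in $\mathcal B_M$. The $L_1$-distance is weakly lower semicontinuous, so Fatou's lemma gives $\liminf g_{p_k}\ge g_p$. The densities $p_k^{(n)}$ are uniformly bounded and their integrals over rectangles converge, so $\int p_k^{(n)}g_p\to\int p^{(n)}g_p$. Since

$$\mathbb E_{p_k}g_{p_k}\ge\int p_k^{(n)}g_p-e^{nM}\int(g_p-g_{p_k})_+ ,$$

the function $f_{n,\epsilon}(p)=\mathbb E_pg_p$ is weakly lower semicontinuous on the weakly closed set $\mathcal B_M$. Therefore

$$\mathcal E(\pi')=\bigcup_{M,l}\ \bigcap_N\ \bigcup_{n\ge N}\{p\in\mathcal B_M:f_{n,1/l}(p)>1/l\}$$

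is weakly $G_{\delta\sigma}$. ∎

The rest of this section proves sufficiency. We encode $E$ by a sequence of shells. Membership of a shell triggers an episode during which rapidly oscillating densities capture the posterior. An episode cannot be arranged close to prior mass that is already in place, so there it is postponed. New mass is kept out of the zone of postponement, which ensures that every postponement ends for points of $E$.

2.2. **Construction of the prior.** Write $E=\bigcup_{m\ge1}G_m$ and $\mathcal F\setminus G_m=\bigcup_kF_{m,k}$, where the $F_{m,k}$ are nonempty, weakly closed and increasing in $k$. Enumerate the triples $(m,k,l)$ of positive integers, and for the $i$th triple put

$$m_i=m,\qquad s_i=2^{-l-1},\qquad S_i=\{p\in\mathcal F:2^{-l}\le\kappa(p,F_{m,k})\le2^{1-l}\}.$$

These shells have two properties.

**(S1)** If $p\in G_m$, then $p\in S_i$ for infinitely many $i$ with $m_i=m$.

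**(S2)** If $p\notin G_m$, then $\kappa(p,S_i)\le s_i$ for only finitely many $i$ with $m_i=m$.

For (S1), there is one such $i$ for each $k$. For (S2), the inequality forces $2^{-l-1}\le\kappa(p,F_{m,k})\le5\cdot2^{-l-1}$. This allows finitely many $l$ for each $k$, and none when $k$ is large.

Fix $\epsilon_0\in(0,1/2)$ and a compact $K_0\subset\mathcal F\setminus E$ with $\pi(K_0)\ge1-\epsilon_0$. The measure of stage 0 is $\pi|_{K_0}$. At stage $j\ge1$, let $\nu_j$ be the sum of the measures of the earlier stages. Its support $A_j$ is a compact subset of $\mathcal F\setminus E$. Put $r_j=\frac13\min(1/j,s_1,\dots,s_j)$ and make the following choices in order.

*Step 1: resolution.* Take $M_j\ge j+1$ with $A_j\subset\mathcal B_{M_j}$. Take $0<\tau_j\le e^{-3M_j}r_j^2/32$ so small that the densities outside $A_j$ but within $L_1$-distance $\tau_j$ of it have $\pi$-probability less than $1/j$. When $j\ge2$, require also

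$$\tau_j\le\tau_{j-1},\qquad d_{j-1}(a,A_{j-1})>\tau_{j-1}+\tau_j\quad\text{for all }a\in A_j\setminus A_{j-1}.\tag{2}$$

Put $\delta_j=e^{-3M_j}\tau_j^2/32$.

Partition $[0,1]$ into equal dyadic *bins* of length at most $e^{-j}r_j$, refining those of stage $j-1$. Let $H_jp$ be the histogram obtained by averaging $p$ over the bins, and put

$$d_j(p,q)=\|H_jp-H_jq\|_1,\qquad Z_j=\{p\in\mathcal F:d_j(p,A_j)\le\tau_j\}.$$

As bins are refined, histograms converge in $D$ uniformly on compact sets. The histogram distance from a point to a compact set therefore increases to the $L_1$-distance. So we can take the bins short enough that

$$D(a,H_ja)\le\delta_j\ \text{ on }A_j,\qquad \pi(Z_j\setminus A_j)<1/j.\tag{3}$$

The bound on the bin length gives $\kappa(p,q)\le d_j(p,q)+r_j$ for $p,q\in\mathcal B_j$.

*Step 2: centres and levels.* Let $X_j$ be a finite subset of $H_j(\mathcal B_j\setminus Z_j)$ that is $\delta_j$-dense in it for $D$. We call its elements *centres*. For $i\le j$ put

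$$R_{i,j}=(S_i\cap\mathcal B_j\cap Z_i\cap\dots\cap Z_{j-1})\setminus Z_j .$$

The *level* $m(x)$ of a centre $x$ is the least $m_i$ over those $i\le j$ for which some $p'\in R_{i,j}$ has $d_j(x,p')\le\tau_j$. It is infinite if there is no such $i$.

Choose also a compact $K_j\subset\mathcal F\setminus(E\cup Z_j)$ with $\pi(K_j)\ge\pi(\mathcal F\setminus Z_j)-1/j$. Split it into a finite number $T_j$ of Borel sets of $L_1$-diameter at most $1/j$.

*Step 3: weights and times.* Choose $N_j$ with

$$|X_j|\,j^{1/4}\sum_{n>N_j}e^{-n\tau_j^2/64}\le2^{-j}.\tag{4}$$

Then choose $w_j>0$ so small that

$$w_j\le\inf_{a\in A_j}\nu_j\{q:D(q,a)\le\delta_j\},\qquad |X_j|w_j(3e^{2M_j})^{N_j}\le2^{-j}\pi(K_0),\tag{5}$$

$$(2|X_j|+T_j)w_j^{1/2}\le2^{-j},\qquad(2|X_j|+1)w_j\le2^{-j}\min(\epsilon_0,v_1,\dots,v_{j-1}).\tag{6}$$

The infimum in (5) is positive because $A_j$ is the support of $\nu_j$ and is compact.

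Let $\hat p$ be the empirical histogram on the bins of stage $j$. Choose $n_j\ge j$ so large that, at sample size $n_j$,

$$\sup_pP_p\Big(\|\hat p-H_jp\|_1>\frac{\tau_j^2}{8M_j}\Big)\le\frac1j,\qquad\Big(\frac2{w_j}+4|X_j|\Big)e^{-n_j\tau_j^2/8}\le\frac1j.\tag{7}$$

Put $v_j=j^{-2}w_je^{-(2j+1)n_j}$.

*Step 4: the new mass.* Subdivide the bins into a total of $\ell\ge jn_j^2e^j$ equal *cells*. For $\sigma\in\{-1,1\}^\ell$, let $g_\sigma$ equal $\sigma_c$ on the left half of cell $c$ and $-\sigma_c$ on its right half. For $x\in X_j$ define the density

$$x_\sigma=x\,(1+2^{-m(x)}g_\sigma).$$

Then $H_jx_\sigma=x$ and $\|x_\sigma-x\|_1=2^{-m(x)}$.

Let $I$ be an open set of length at most $e^{-j}/(jn_j)$ containing the endpoints and midpoints of the cells. Take $0<\eta\le\min\{\delta_j/2,1/(2n_j)\}$ such that $d_j(x,A_j)>\tau_j+2\eta$ for all $x\in X_j$.

Let $u$ be any of the step densities $x$ or $x_\sigma$. Lowering $u$ near its jumps and renormalizing gives $u^\circ\in\mathcal F$ with $\min u\le u^\circ\le e^{\eta/2}u$ everywhere and $u^\circ\ge u$ off $I$. Since $\pi$ has full support and $\pi(E)=0$, the ball $\{q:D(q,u^\circ)\le\eta/2\}$ contains a compact set of positive probability that misses $E$. Let $\rho_u$ be $\pi$ conditioned on this set. Every $q$ in its support satisfies

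$$q\le e^\eta u,\qquad q\ge e^{-\eta}u\ \text{ off }I,\qquad\|q-u\|_1\le2\eta.\tag{8}$$

The measure of stage $j$ is

$$\sum_{x\in X_j}\frac{w_j}{j}\rho_x+\sum_{x\in X_j}w_j2^{-\ell}\sum_\sigma\rho_{x_\sigma}+v_j\,\pi|_{K_j}.$$

We call the terms of the first sum *anchors*, those of the second sum over $x$ *clouds*, and the last term the *filler*. The support of this measure is compact and misses $E\cup Z_j$. Hence (2) can be met at the next stage.

Let $\nu$ be the sum over all stages and put $\pi'=\nu/|\nu|$. By (6), the stages after the initial one have total mass at most $\epsilon_0$. So $|\nu|\le2$, and $\pi'$ is within $2\epsilon_0$ of $\pi$ in total variation. Also $\nu\ll\pi$, the measure $\nu_{j+1}$ is equivalent to $\pi|_{A_{j+1}}$, and $\pi(A_{j+1})\ge1-2/j$. Thus $\pi'$ is equivalent to $\pi$. For a measure $\mu\le\nu$ we write $\Pi_n[\mu]=L_n(\mu)/L_n(\nu)$ for its posterior weight.

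The purpose of (2) is the implication

$$p\in Z_i\cap\dots\cap Z_j\quad\Longrightarrow\quad d_j(p,A_i)\le\tau_j.\tag{9}$$

To prove it, take $a\in A_j$ with $d_j(p,a)\le\tau_j$. Suppose $a\in A_t$ with $i<t\le j$. Since $d_{t-1}\le d_j$ and $p\in Z_{t-1}$, we have $d_{t-1}(a,A_{t-1})\le\tau_t+\tau_{t-1}$. Hence $a\in A_{t-1}$ by (2), and descending in $t$ gives $a\in A_i$.

2.3. **Inconsistency on $E$.** Let $p\in G_m$. It lies in no $A_i$, so by (9) it lies outside $Z_j$ for infinitely many $j$. Together with (S1), this gives arbitrarily large $j$ such that $p\in R_{i,j}$ for some $i\le j$ with $m_i=m$. Fix such a $j$, put $n=n_j$ and $\bar p=H_jp$, and drop the subscript $j$ from $w,\tau,\delta$.

Call a centre $x\in X_j$ *near* if $\|x-\bar p\|_1\le\tau$. Every near centre has level at most $m$. Some centre has $D(x,\bar p)\le\delta$, and it is near, so

$$\Sigma:=\sum_{x\text{ near}}x^{(n)}\ge e^{-n\delta}\bar p^{(n)}\ge e^{-(j+1)n}.$$

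Let $\mu$ consist of the filler of stage $j$ and all later stages. By (6), $|\mu|\le2v_j$, and so $\mathbb E_pL_n(\mu)\le2v_je^{jn}$. With probability at least $1-5/j$ the following all hold:

- $\|\hat p-\bar p\|_1\le\tau^2/(8M_j)$;
- the observations fall in distinct cells and outside $I$;
- $L_n(\mu)\le we^{-(j+1)n}/j\le w\Sigma/j$.

We work on this event. As the cells are distinct, $2^{-\ell}\sum_\sigma x_\sigma^{(n)}=x^{(n)}$. By (8), the cloud at $x$ contributes between $wx^{(n)}/2$ and $2wx^{(n)}$ to $L_n(\nu)$. Thus the near clouds contribute at least $w\Sigma/2$. Similarly, the near anchors contribute at most $2w\Sigma/j$.

Let $z$ be a histogram density on the bins of stage $j$ with $|\log z|\le M_j$ and $\|z-\bar p\|_1\ge\tau$. By Pinsker's inequality,

$$\frac1n\log\frac{z^{(n)}}{\bar p^{(n)}}=\int\hat p\log\frac z{\bar p}\le-\frac{\tau^2}2+2M_j\|\hat p-\bar p\|_1\le-\frac{\tau^2}4 .$$

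This applies to the centres that are not near. Since $p\notin Z_j$, it also applies to $H_ja$ for every $a\in A_j$. By (3) and (7), those centres and the earlier stages together contribute at most

$$(4w|X_j|+2e^{n\delta})\,e^{-n\tau^2/4}\bar p^{(n)}\le w\Sigma/j .$$

The near clouds therefore have posterior weight at least $1-8/j$. Every density $q$ in them satisfies

$$\|q-p\|_1\ge2^{-m}-2\eta-\tau-\|\bar p-p\|_1>2^{-m-1}$$

when $j$ is large. This proves the assertion for $p\in E$.

2.4. **Consistency off $E$.** Fix $p\notin E$ and $\epsilon>0$, and choose $m$ with $2^{-m}\le\epsilon/4$. Call a cloud *large* if its level is at most $m$. We consider only stages for which $p\in\mathcal B_j$, and again put $\bar p=H_jp$.

*The large clouds keep away from $p$.* We claim that, for all sufficiently large $j$, either $p\in A_j$ or every large cloud of stage $j$ has a centre $x$ with $\|x-\bar p\|_1\ge r_j$.

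The sets $A_j$ increase, so we may assume that $p$ lies in none of them. Suppose a large cloud has $\|x-\bar p\|_1<r_j$. Then $d_j(p,p')<2r_j$ for some $p'\in R_{i,j}$ with $i\le j$ and $m_i\le m$. Hence $\kappa(p,S_i)\le3r_j\le s_i$, and (S2) confines $i$ to a finite set. When $j>i$, (9) applied to $p'$ gives $d_{j-1}(p,A_i)\le2r_j+\tau_{j-1}$. For each $i$ this holds for only finitely many $j$, since $p\notin A_i$. The claim follows.

*Each large cloud has a better competitor.* Take $j$ as in the claim and a large cloud with centre $x$. Choose $a\in\mathcal B_{M_j}$ as follows.

- If $p\notin Z_j$, take $a=u^\circ$ for a centre $u$ with $D(u,\bar p)\le\delta_j$. Then $\|a-\bar p\|_1\le3\delta_j$ and $\|x-\bar p\|_1\ge r_j$.
- If $p\in Z_j\setminus A_j$, take $a\in A_j$ with $d_j(p,a)\le\tau_j$. Then $\|a-\bar p\|_1\le3\tau_j$ and $\|x-\bar p\|_1\ge r_j$.
- If $p\in A_j$, take $a=p$. Then $\|a-\bar p\|_1\le3\delta_j$ and $\|x-\bar p\|_1\ge\tau_j$.

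In each case $\nu\{q:D(q,a)\le\delta_j\}\ge w_j/j$, because of the anchor at $u$ or because of (5). As $x/\bar p$ is constant on bins,

$$\int p\sqrt{x/\bar p}=\int\sqrt{x\bar p}\le1-\tfrac18\|x-\bar p\|_1^2 .$$

The functions $p,\bar p,x,a$ all lie between $e^{-M_j}$ and $e^{M_j}$. The choices of $\tau_j$ and $\delta_j$ therefore give, in all three cases,

$$\int p\sqrt{x/a}\le1-\tfrac18\|x-\bar p\|_1^2+\tfrac12e^{3M_j}\|a-\bar p\|_1\le1-\frac{\tau_j^2}{16}.$$

Put $\Gamma_n=2^{-\ell}\sum_\sigma x_\sigma^{(n)}/x^{(n)}$. By (1) and (8),

$$\Pi_n[\text{cloud}]\le j\,e^{2n\delta_j}\,\Gamma_n\,x^{(n)}/a^{(n)}.$$

Large clouds have only finitely many amplitudes. Lemma 2 in Appendix (iii) therefore gives $\mathbb E_p\Gamma_n^{1/2}\le1$ for all $n$, once $j$ is large. By the Cauchy-Schwarz inequality,

$$\mathbb E_p\,\Pi_n[\text{cloud}]^{1/4}\le j^{1/4}e^{n\delta_j/2}e^{-n\tau_j^2/32}\le j^{1/4}e^{-n\tau_j^2/64}.$$

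We use this bound, with (4), for $n>N_j$. For $n\le N_j$, note that cloud densities are at most $3e^{M_j}$ and that $L_n(\nu)\ge\pi(K_0)e^{-nM_j}$. By (5), the clouds of stage $j$ then have total posterior weight at most $2^{-j}$. It follows that

$$\sum_j\ \sup_n\Pi_n[\text{large clouds of stage }j]<\infty\qquad P_p\text{-almost surely}.\tag{10}$$

*The rest of the prior.* Fix $J$, and remove from $\nu$ the large clouds of all stages after $J$. At all sufficiently late stages the anchors, the remaining clouds and the $T_j$ parts of the filler each have $L_1$-diameter at most $\epsilon/2$. By (6), the square roots of their masses are summable. The other stages have compact support and split into finitely many parts of that diameter.

By lemma 1 in Appendix (iii), the part of the remaining measure on $\{q:\|q-p\|_1>\epsilon\}$ has posterior weight tending to zero almost surely. Letting $J\to\infty$ and using (10) completes the proof of theorem 1. ∎

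Remark 1. The weak topology in theorem 1 describes the set $E$ and not the mode of convergence. By Schwartz (1965), all of these posteriors converge weakly to the true density at every point of $\mathcal F$.

## 3. Inconsistency sets of Bayes factors

We now fix the null model and its prior and let the alternative prior vary. Let $\Theta=[0,1]^d$ with the maximum norm, and let $\mathcal F_0\subset\mathcal F$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption A1:** For all $\theta,\theta'\in\Theta$, $\ c|\theta-\theta'|\le\kappa(p_\theta,p_{\theta'})$ and $D(p_\theta,p_{\theta'})\le C|\theta-\theta'|$.

**Assumption A2:** The prior $\pi_0$ has a Lebesgue density bounded away from zero and infinity.

By compactness, *A1* holds for an identifiable family with nonsingular Fisher information when $\log p_\theta(y)$ and its gradient in $\theta$ are jointly continuous.

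An *alternative prior* is a prior $\pi_1$ with $\pi_1(\mathcal F_0)=0$. With limits taken in $P_\theta$ probability, define

$$\mathcal I(\pi_1)=\{\theta:B_n\not\to\infty\},\qquad\mathcal W(\pi_1)=\{\theta:B_n\to0\}.$$

The test is inconsistent on $\mathcal I(\pi_1)$, and on $\mathcal W(\pi_1)$ it settles on the wrong model.

For a finite measure $\lambda$ on $\Theta\times(0,1]$, put

$$\varrho_\theta(\theta',h)=\max(|\theta'-\theta|,h),\qquad V_r(\theta)=r^{-d}\lambda\{\varrho_\theta\le r\}.$$

The next theorem shows that one extra coordinate $h$ accounts for every set of inconsistency that a nonparametric prior can produce.

**Theorem 2.** *Assume A1 and A2.*

*(i) For every alternative prior $\pi_1$ there is a finite measure $\lambda$ such that*

$$\mathcal I(\pi_1)=\{\theta:\limsup_{r\to0}V_r(\theta)>0\}.\tag{11}$$

*(ii) For every finite measure $\lambda$ and every alternative prior $\pi$ with full support, there is a prior $\pi_1$ equivalent to $\pi$ for which (11) holds. For this prior, $B_n\to0$ in probability at every $p\in\mathcal F\setminus\mathcal F_0$.*

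*Proof.* Fix $p\in\mathcal F$ and put $r=n^{-1/2}$. Let $\zeta$ be $\sqrt n$ times the $\kappa$-distance from the empirical distribution to $p$. The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) gives, for any density $q$,

$$P_q(\zeta\le M)\le2e^{-2(\kappa(p,q)/r-M)_+^2},\qquad P_q(\zeta\ge M)\le2e^{-2(M-\kappa(p,q)/r)_+^2}.\tag{12}$$

If $D(p,q)\le Rr$, then

$$\mathbb E_p\big(q^{(n)}/p^{(n)}\big)^2\le\{1+(e^{Rr}-1)^2\}^n\le C_R,\tag{13}$$

and the same holds with $p$ and $q$ interchanged.

(i) Let $\mathbb P$ be the joint law of $\vartheta\sim\pi_0$ and data from $p_\vartheta$. The marginal laws of the infinite sample under $\pi_0$ and $\pi_1$ are mutually singular, since the empirical distribution identifies the density. Hence $\beta_n=\min(1,B_n^{-1})$ is a $\mathbb P$-supermartingale that tends to zero almost surely. Put

$$b_k=\beta_k-\mathbb E(\beta_{k+1}\mid Y^k)\ge0,\qquad\Lambda_n=\sum_{k\ge n}b_k .$$

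Then $\mathbb E(\Lambda_n\mid Y^n)=\beta_n$. Since $\Lambda_n^2\le2\sum_{k\ge n}b_k\Lambda_k$ and $\beta_k\le1$, we also have $\mathbb E(\Lambda_n^2\mid Y^n)\le2\beta_n$. Define a measure of mass at most one by

$$\lambda(S\times\{k^{-1/2}\})=\mathbb E(b_k;\,\vartheta\in S),\qquad k\ge1 .$$

Fix $\theta$ and take $p=p_\theta$. Put $\xi=|\vartheta-\theta|/r$, and let $\tilde{\mathbb P}=r^{-d}\mathbb P$, with integral $\tilde{\mathbb E}$. Then $V_r(\theta)=\tilde{\mathbb E}(\Lambda_n;\xi\le1)$. By *A1*, *A2* and (12), for $M\ge1$,

$$\tilde{\mathbb P}(\zeta\le M)\le CM^d,\qquad\tilde{\mathbb P}(\xi\le1,\zeta\ge M-1)\le Ce^{-M},\qquad\lim_{R\to\infty}\sup_n\tilde{\mathbb P}(\zeta\le M,\xi>R)=0.\tag{14}$$

We show that $B_n\to\infty$ and $V_r(\theta)\to0$ are each equivalent to

$$\tilde{\mathbb E}(\beta_n;\zeta\le M)\to0\quad\text{for every }M.\tag{15}$$

If $\mathbb E_\theta\beta_n\to0$, then (13) gives $\tilde{\mathbb E}(\beta_n;\xi\le R)\to0$ for each $R$, and (15) follows from (14). Conversely, (14) and (15) give $\tilde{\mathbb E}(\beta_n;\xi\le1)\to0$. By (13) and *A2*, this quantity is at least $c(\mathbb E_\theta\beta_n)^2$.

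Next, splitting according to $M-1\le\zeta<M$ and applying the Cauchy-Schwarz inequality gives

$$V_r(\theta)\le C\sum_{M\ge1}e^{-M/2}\,\tilde{\mathbb E}(\beta_n;\zeta\le M)^{1/2}.$$

Under (15) this tends to zero by dominated convergence. Monotonicity of $r^dV_r$ extends the limit from $r=n^{-1/2}$ to all $r$. Conversely, for $R\ge1$,

$$\tilde{\mathbb E}(\beta_n;\zeta\le M)=\tilde{\mathbb E}(\Lambda_n;\zeta\le M)\le R^dV_{Rr}(\theta)+\{CM^d\,\tilde{\mathbb P}(\zeta\le M,\xi>R)\}^{1/2}.$$

If $V_r(\theta)\to0$, letting $n\to\infty$ and then $R\to\infty$ gives (15).

(ii) We first show that for all $\theta_0\in\Theta$ and $s\in(0,1]$ the open set

$$O(\theta_0,s)=\{q\in\mathcal F:D(q,p_{\theta_0})<Cs,\ \kappa(q,\mathcal F_0)>cs\}$$

is nonempty, for suitable fixed constants. Fix linearly independent continuous functions $f_0,\dots,f_d$ with zero integrals and small supremum norms. The densities $p_{\theta_0}+s\sum t_if_i$ with $|t_i|\le1$ include at least $c\epsilon^{-d-1}$ that are $3\epsilon s$-separated in $\kappa$. By *A1*, at most $C\epsilon^{-d}$ of these lie within $\epsilon s$ of $\mathcal F_0$. A small fixed $\epsilon$ proves the assertion.

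Partition $\Theta\times(0,1]$ into boxes $\Delta\times(s/2,s]$, where $s=2^{-l}$, $l\ge0$, and $\Delta$ is a dyadic cube of side $s$ with centre $\theta_\Delta$. Let $\pi_1$ be proportional to

$$\kappa(q,\mathcal F_0)^{d+1}\pi(dq)+\sum_{\text{boxes}}\lambda(\text{box})\,\pi\{dq\mid O(\theta_\Delta,s)\}.$$

This prior is equivalent to $\pi$. For $(\theta',h)$ in a box, $q$ in the corresponding set $O(\theta_\Delta,s)$ and any $\theta$, *A1* gives

$$c\,\varrho_\theta(\theta',h)\le\kappa(q,p_\theta)\le D(q,p_\theta)\le C\varrho_\theta(\theta',h).$$

For any finite measure $\mu$ we have, under $p$,

$$\frac{L_n(\mu)}{p^{(n)}}=O_P\Big(\int\{1+\kappa(p,q)/r\}^{-d-2}\mu(dq)\Big),\qquad\mu\{q:D(p,q)\le Rr\}\frac{p^{(n)}}{L_n(\mu)}=O_P(1).$$

The first bound follows from (12), because $\mathbb E_p\{L_n(\mu)/p^{(n)};\zeta\le M\}=\int P_q(\zeta\le M)\mu(dq)$. The second follows from (13) and Jensen's inequality. Applying both to $\pi_0$ and $\pi_1$ gives, under $p_\theta$,

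$$V_r(\theta)B_n=O_P(1),\qquad B_n^{-1}=O_P\{U_r(\theta)+r\},\tag{16}$$

where

$$U_r(\theta)=r^{-d}\int(1+\varrho_\theta/r)^{-d-2}d\lambda .$$

Since $cV_r\le U_r\le C\sum_{l\ge0}4^{-l}V_{2^lr}$, we have $U_r(\theta)\to0$ if and only if $V_r(\theta)\to0$. This proves (11).

If $p\notin\mathcal F_0$, then $\kappa(p,\mathcal F_0)>0$, and (12) makes $L_n(\pi_0)/p^{(n)}$ exponentially small in probability. Now (1), with $a=p$ and $\eta$ small, gives $B_n\to0$. ∎

In the next theorem, null means of Lebesgue measure zero.

**Theorem 3.** *Assume A1 and A2, and let $\pi_1$ range over the alternative priors.*

*(a) A subset of $\Theta$ is contained in some $\mathcal I(\pi_1)$ if and only if it is null. Every null $F_\sigma$ set equals some $\mathcal I(\pi_1)$.*

*(b) The set $\mathcal I(\pi_1)$ is always $G_{\delta\sigma}$, but it is never a dense $G_\delta$.*

*(c) A subset of $\Theta$ equals some $\mathcal W(\pi_1)$ if and only if it is an $F_{\sigma\delta}$ set contained in a null $F_\sigma$ set.*

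*In (a) and (c), $\pi_1$ can be taken equivalent to any given alternative prior with full support.*

*Proof.* Since $\beta_n\to0$ $\mathbb P$-almost surely, $\mathcal I(\pi_1)$ is null. Conversely, a null set can be covered infinitely often by balls with centres $\theta_i\in\Theta$ and radii $t_i\le1$ such that $\sum t_i^d<\infty$. Let $\lambda$ put mass $t_i^d$ at $(\theta_i,t_i)$. Then $V_{t_i}\ge1$ on the $i$th ball, and theorem 2(ii) applies.

For a nonempty compact null set $K$, let $\lambda_K$ be the image of Lebesgue measure on $\Theta\setminus K$ under $\theta'\mapsto(\theta',\operatorname{dist}(\theta',K))$. Its function $V_r$ is at most $2^d$. It is at least one on $K$ for $r\le1$, and at each point outside $K$ it vanishes for small $r$. Hence $\lambda=\sum_l2^{-l}\lambda_{K_l}$ gives $\mathcal I(\pi_1)=\bigcup_lK_l$. This proves (a).

The functions $\phi_n(\theta)=\mathbb E_\theta\min(1,B_n)$ are continuous. Thus $\mathcal I(\pi_1)=\{\phi_n\not\to1\}$ is $G_{\delta\sigma}$ and $\mathcal W(\pi_1)=\{\phi_n\to0\}$ is $F_{\sigma\delta}$. The latter set lies in $\bigcup_N\bigcap_{n\ge N}\{\phi_n\le1/2\}$, which is an $F_\sigma$ subset of the null set $\mathcal I(\pi_1)$.

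The remaining parts of (c) and (b) are proved in Appendix (i) and (ii). ∎

Remark 2. Dense null $G_\delta$ sets exist, so part (b) shows that the direct analogue of theorem 1 is false for a fixed regular null prior. Parts (a) and (c) separate the two kinds of failure. The Bayes factor can be inconsistent at a topologically generic parameter value, but it can converge to zero only on a meagre set.

## 4. Mixtures of triangular priors

The Type I mixtures of triangular distributions in McVinish *et al.* (2009) are the continuous piecewise linear densities with knots at the points $i/k$. Let $\pi$ give positive probability to every $k$ and a Dirichlet distribution to the mixture weights. Linear interpolation shows that $\pi$ has full support in $\mathcal F$.

The positive Type I mixtures form a $\sigma$-compact set of probability one, so their complement is a null weak $G_\delta$ set. By theorem 1, there is a prior equivalent and arbitrarily close to $\pi$ whose posterior is consistent at these mixtures and at no other point of $\mathcal F$. Another such prior is inconsistent exactly on any prescribed compact family of $\pi$-probability zero.

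Now consider the exponential family $p_\theta\propto\exp(\theta_1b_1+\theta_2b_2)$, with $\theta$ uniform on a square about the origin. Suppose that $1,b_1,b_2$ are smooth and linearly independent and that $\pi(\mathcal F_0)=0$. After rescaling the square, *A1* and *A2* hold. McVinish *et al.* (2009, section 4) showed that $B_n\to0$ at $\theta=0$.

Theorem 3(c) lists every set on which this behaviour can occur after $\pi$ is reweighted. Examples are any line segment and the set of points with rational coordinates. At the other extreme, the case $\lambda=0$ of theorem 2(ii) shows that reweighting $\pi$ by $\kappa(q,\mathcal F_0)^3$ makes the Bayes factor consistent throughout $\mathcal F$.

## 5. Discussion

Doob's theorem uses a prior only through its null sets. Theorem 1 shows that, for priors with full support on the positive continuous densities, nothing more about the set of $L_1$-inconsistency follows from this information, apart from its Borel class. Conditions such as entropy bounds or summability are therefore needed to exclude any prescribed null density, even when the Kullback-Leibler condition holds everywhere. Theorems 2 and 3 give the corresponding description for goodness of fit testing, where the smooth null prior imposes further restrictions.

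Our priors are built to exhibit what is possible, and the results do not identify the exceptional set of any particular prior in practical use. We have also not treated densities with zeros, unbounded sample spaces, or priors without full support. A further problem is the setting of Freedman (1965), where inconsistency arises from a lack of Kullback-Leibler support and a different construction would be needed.

## Appendix

(i) *Proof of sufficiency in theorem 3(c).* Let $W$ be an $F_{\sigma\delta}$ subset of a null $F_\sigma$ set. By taking finite unions and intersections, we can write $W=\bigcap_m\bigcup_kF_{m,k}$. Here the $F_{m,k}$ are compact and null, increase in $k$, decrease in $m$, and are empty for $k<m$.

Write each $F_{m,k}$ as a countable union of nonempty compact *patches*, said to have level $m$ and generation $k$. We require each patch to be contained in or disjoint from every $F_{m',k'}$ with $k'\le k$. This is possible because the atoms of an algebra generated by finitely many compact sets are $\sigma$-compact.

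Enumerate all patches as $Q_i$, with generations $k_i$. Let $e_i>0$ be the minimum of one and the distances from $Q_i$ to those $F_{m',k'}$ with $k'\le k_i$ that it misses. Choose an open neighbourhood $Q_i^+$ of $Q_i$ in $\Theta$ of measure at most $2^{-i}(e_i^{d+2}/k_i)^d$. Almost every point lies in finitely many $Q_i^+$ and in no $Q_i$. Hence

$$h_m(\theta')=\min\{\operatorname{dist}(\theta',Q_i):Q_i\text{ has level }m,\ \theta'\in Q_i^+\}$$

is defined and positive almost everywhere on the union of the neighbourhoods of level $m$. Let $\lambda_m$ be the image of Lebesgue measure on this union under $\theta'\mapsto(\theta',h_m(\theta'))$. Then $\lambda=\sum_m\lambda_m$ is finite. Take the prior $\pi_1$ constructed from it in theorem 2(ii).

If $\theta\in W$, it lies in a patch of every level. Each $\lambda_m$ then contributes at least one to $V_r(\theta)$ for small $r$. So $V_r(\theta)\to\infty$, and $B_n\to0$ by (16).

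If $\theta\notin W$, choose $m$ with $\theta\notin\bigcup_kF_{m,k}$. For $k\ge m$ put

$$t=\min\{1,\operatorname{dist}(\theta,F_{m,k})\},\qquad r=t^{d+2}/k .$$

We bound $U_r(\theta)$ uniformly in $k$. Each level below $m$ contributes at most $C$, since its projection on $\Theta$ is dominated by Lebesgue measure. The points with $\varrho_\theta\ge t/4$ contribute at most $|\lambda|r^2(4/t)^{d+2}\le C$.

Consider a remaining point $(\theta',h_{m'}(\theta'))$, with $m'\ge m$ and $\varrho_\theta<t/4$. A patch $Q_i$ attaining $h_{m'}(\theta')$ comes within $t/2$ of $\theta$, so it is not contained in $F_{m,k}$. Therefore $k_i>k$, the patch misses $F_{m,k}$, and $e_i\le3t/2$. These points thus have total mass at most

$$\sum_i2^{-i}\{(3t/2)^{d+2}/k\}^d\le Cr^d .$$

So $U_r(\theta)$ is bounded along a sequence $r\to0$. We have $U_{r'}\le2^dU_r$ for $r/2\le r'\le r$. By (16), $B_n^{-1}=O_P(1)$ along $n=\lceil r^{-2}\rceil$, and hence $\theta\notin\mathcal W(\pi_1)$. ∎

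(ii) *Proof that $\mathcal I(\pi_1)$ is not a dense $G_\delta$.* A related obstruction for sets of Lebesgue density points was found by Andretta & Camerlo (2013).

By theorem 2(i), $\mathcal I=\mathcal I(\pi_1)$ is the null set on which $U_r\not\to0$, for some $\lambda$. The function $U_r(\theta)$ is jointly continuous for $r>0$. For a positive continuous function $\psi$ on $[0,1]$ put

$$G(\psi)=\{\theta\notin\mathcal I:U_r(\theta)<\psi(r)\text{ for all }0<r\le1\}.$$

*The set $G(\psi)$ has Lebesgue density one at each of its points interior to $\Theta$.* Let $\theta\in G(\psi)$ and $|\theta'-\theta|\le t$. For $r\ge t$ we have $U_r(\theta')\le2^{d+2}U_r(\theta)$. Use this for small $r$, and continuity for $r$ bounded away from zero. When $t$ is small, it follows that $U_r(\theta')<\psi(r)$ for all $r\in[t,1]$.

For $r<t$, the part of $\lambda$ on $\{\varrho_\theta>2t\}$ contributes at most $CU_t(\theta)=o(1)$ to $U_r(\theta')$. The other part has mass $o(t^d)$. Its contribution is bounded by a constant times the Hardy-Littlewood maximal function of its projection on $\Theta$. By the maximal inequality, this exceeds $\frac12\min\psi$ only on a set of measure $o(t^d)$. As $\mathcal I$ is null, the assertion follows.

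Suppose now that $\mathcal I=\bigcap_k\Omega_k$ with each $\Omega_k$ open and dense. By Baire's theorem there is $\gamma>0$ such that $\{\limsup U_r>\gamma\}$ is dense in some open cube $O_0$ interior to $\Theta$. If $\psi(0)\le\gamma$, the closure of $G(\psi)$ misses this set. Hence $G(\psi)$ is nowhere dense in $O_0$.

*If $\psi(0)\le\gamma$ and an open set $O\subset O_0$ meets $G(\psi)$, then $O$ contains a point of $\mathcal I$ in the closure of $G(\psi)$.* Any small cube about a point of $G(\psi)\cap O$ contains a subcube mostly filled by $G(\psi)$, and a subcube of the same size that misses $G(\psi)$. Sliding one to the other gives a cube exactly half filled.

Repeating this gives nested closed cubes in $O$, each half filled by $G(\psi)$, with diameters tending to zero. We can place the $l$th cube inside the open set $\{\theta:U_r(\theta)<\psi(r)\text{ for }1/l\le r\le1\}$, which contains $G(\psi)$. The common point of the cubes is in the closure of $G(\psi)$ and satisfies $U_r<\psi(r)$ for all $r\in(0,1]$. It is not a point of density one, so it is not in $G(\psi)$. It therefore lies in $\mathcal I$.

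To finish, take $\theta_0\in O_0\setminus\mathcal I$ and $\psi_0(r)=U_r(\theta_0)+\gamma$, with $U_0=0$. Suppose that $\theta_{k-1}\in G(\psi_{k-1})\cap O_{k-1}$. Since $\Omega_k$ is open and contains $\mathcal I$, the preceding assertion gives a point

$$\theta_k\in G(\psi_{k-1})\cap O_{k-1}\cap\Omega_k .$$

Put $\psi_k(r)=\min\{\psi_{k-1}(r),U_r(\theta_k)+1/k\}$, so that $\theta_k\in G(\psi_k)$. Let $O_k$ be an open cube about $\theta_k$, of diameter less than $1/k$, whose closure lies in $O_{k-1}\cap\Omega_k$.

The limit $\theta$ of the $\theta_k$ lies in every $\Omega_k$, and hence in $\mathcal I$. By continuity, $U_r(\theta)\le\psi_k(r)$ for all $k$ and $r$. Thus $U_r(\theta)\to0$, a contradiction. ∎

(iii) *Two lemmas used in section 2.* The first is the argument of Walker (2004).

**Lemma 1.** *Let $\nu$ be a finite measure with full support, and let $p\in\mathcal F$ and $\epsilon>0$. Suppose that $\sum_l\mu_l\le\nu$, that each $\mu_l$ is carried by a subset of $\{q:\|q-p\|_1>\epsilon\}$ of $L_1$-diameter at most $\epsilon/2$, and that $\sum_l|\mu_l|^{1/2}<\infty$. Then $L_n(\sum_l\mu_l)/L_n(\nu)\to0$, $P_p$-almost surely.*

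*Proof.* Every predictive density formed from $\mu_l$ is at $L_1$-distance at least $\epsilon/2$ from $p$. Its Hellinger affinity with $p$ is therefore at most $1-\epsilon^2/32$. Successive conditioning gives

$$\mathbb E_p\{L_n(\mu_l)/p^{(n)}\}^{1/2}\le|\mu_l|^{1/2}e^{-n\epsilon^2/32}.$$

Sum over $l$, and apply (1) with $a=p$ and $\eta=\epsilon^2/32$. The square root of the ratio then has expectation at most $Ce^{-n\epsilon^2/64}$, which is summable in $n$. ∎

**Lemma 2.** *Let $p\in\mathcal F$ and $0<\alpha\le1/2$. For $\ell$ equal cells put*

$$\Gamma_n=2^{-\ell}\sum_\sigma\prod_{i\le n}\{1+\alpha g_\sigma(Y_i)\}.$$

*If $\ell$ is large enough, depending only on $p$ and $\alpha$, then $\mathbb E_p\Gamma_n^{1/2}\le1$ for every $n$.*

*Proof.* Condition on the cell of each observation. Then $\Gamma_n^{1/2}$ is a product of independent factors, one for each cell. A cell with $N$ observations has a factor with mean

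$$\varphi_N(t)=\mathbb E\Big\{\tfrac12\prod_{i\le N}(1+\alpha\xi_i)+\tfrac12\prod_{i\le N}(1-\alpha\xi_i)\Big\}^{1/2}.$$

Here the $\xi_i=\pm1$ are independent, record the half of the cell in which each observation falls, and have common mean $t$. Since $p$ is positive and continuous, $t\to0$ uniformly over cells as $\ell\to\infty$.

For $N\le1$, $\varphi_N\equiv1$. For $N\ge2$, Jensen's inequality is strict and gives $\varphi_N(0)<1$. Put $\omega(t)=\mathbb E(1+\alpha\xi_1)^{1/2}$. Then $\omega(0)<1$ and $\varphi_N(t)\le\omega(t)^N+\omega(-t)^N$. So on a fixed neighbourhood of zero, $\varphi_N\le1$ for all large $N$. Continuity deals with the finitely many remaining values of $N$. ∎
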